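# Offline Robust Reinforcement Learning with Learned Mismatch Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-pessimism principle of Zhang et al. (2025) protects offline reinforcement learning (RL) against model mismatch by subtracting a hand-designed penalty from each one-sample Bellman target. We show that the penalty can be learned from the data. We study tabular problems with $S$ states, $A$ actions, horizon $H$ and known rewards. The uncertainty sets must depend on the nominal kernel in a convex and $L$-Lipschitz way, as $l_\alpha$-norm balls in the simplex and optimal transport balls do with $L=1$.

We first prove that the best bound obtainable from penalties shared within $k$ groups of states equals the return against an adversary that pools the transitions of each group. Maximizing this bound over policies is NP-hard already for $k=1$. Nevertheless, we give an algorithm whose policy has true robust value at least this bound minus $\epsilon$, using $\tilde{\mathcal O}(L^2H^4kSC\min\{C,A\}/\epsilon^2)$ episodes. Here $C$ is the comparator's concentrability against the pooled adversary. The algorithm knows neither $k$ nor the groups, and runs in polynomial time given a linear optimization oracle for the uncertainty model. For $H=A=2$, the rate is optimal up to logarithms in the worst case over uncertainty models. We also identify settings in which the same algorithm is $\epsilon$-optimal for the original robust problem at a sample size nearly linear in $S$.

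## 1 Introduction

A policy learned offline is often deployed in an environment that differs from the one that produced its data. Robust RL (Iyengar, 2005; Nilim & El Ghaoui, 2005) addresses this by optimizing the worst-case return over an uncertainty set around the nominal kernel. The worst case is a nonlinear function of a whole transition distribution. Estimating that distribution takes order $S$ samples per state-action pair, which conflicts with **scalability**.

Zhang et al. (2025) proposed to avoid this estimation. They use a one-sample target $V(s')-\kappa(V)$ whose mean lies below the worst case, and argue that any such lower bound suffices if it is not too pessimistic. Their sample complexity is linear in $S$. Their benchmark, however, is the optimal value for a relaxed uncertainty set containing signed measures, and each new uncertainty model needs its own penalty.

The choice of penalty determines how much **robustness** is gained. We exhibit $l_\alpha$-norm problems in which their penalty gives equal scores to two actions whose robust values differ by a constant. A different penalty, shared by all states, would be exact for the optimal policy. That penalty depends on the unknown kernel, and no single state has enough data to find it. This raises the following question:

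*Can an efficient algorithm match the best mismatch penalty for the unknown environment, at a sample size nearly linear in $S$?*

We answer yes for finite-horizon tabular problems with known rewards and convex, Lipschitz uncertainty models (Assumption 1). Our contributions are as follows.

- **An exact description of what penalties certify.** Penalties shared within $k$ groups of states certify exactly the return against an adversary that pools each group (Theorem 2). One group already dominates the relaxed benchmark of Zhang et al. (2025), and $S$ groups give the robust value itself.

- **An efficient algorithm that competes with all shared penalties.** The pooled benchmark is NP-hard to maximize (Proposition 3). Methods that treat each state separately need $\Omega(S^{3/2})$ episodes to match it, even with one group and constant concentrability (Proposition 4). Given a linear optimization oracle, our algorithm matches it in polynomial time from $\tilde{\mathcal O}(kS/\epsilon^2)$ episodes, for fixed $H$, $L$ and pooled concentrability (Theorem 6). The guarantee holds for all policies and groupings at once.

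- **Exact robust optimality and a lower bound.** Under the usual robust concentrability, the same algorithm needs only $\tilde{\mathcal O}(S/\epsilon^2)$ episodes to be $\epsilon$-optimal for optimal transport balls. The same holds for $l_\alpha$-norm balls whose radius is at most the smallest nonzero transition probability, if the supports have a simple, unknown pattern (Corollary 7). For some norm balls, $\Omega(kSC/\epsilon^2)$ episodes are necessary (Theorem 8).

The results have three main limitations. Assumption 1 excludes KL and $\chi^2$ balls in general. The factor $\min\{C,A\}$ is not matched by our lower bound when $A$ is large. Finally, working memory grows with the dataset, so it is nearly linear in $S$ only when the other parameters are fixed.

## 2 Preliminaries

### 2.1 Finite-Horizon MDP

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. The horizon is $H\ge2$, the initial distribution is $\rho$, and the rewards $r_h(s,a)\in[0,1]$ are known. We write $\Delta=\Delta(\mathcal S)$ and call $x=(h,s,a)$ a *pair at step $h$*. Its nominal next-state distribution $P_x\in\Delta$ is unknown. For a deterministic policy $\pi$, let $x_h(s)=(h,s,\pi_h(s))$ and $r^\pi_h(s)=r_h(s,\pi_h(s))$.

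### 2.2 Robust MDP

An *uncertainty model* assigns to each pair $x$ and each center $p\in\Delta$ a nonempty closed set $\mathcal P_x(p)\subseteq\Delta$. The learner knows this map. Let

$$\sigma_x(p,V)=\min_{q\in\mathcal P_x(p)}q\cdot V .$$

The robust value $V_h^\pi$ is the worst-case value over the product of the sets $\mathcal P_x(P_x)$. For deterministic $\pi$, it satisfies (Iyengar, 2005)

$$V_h^\pi(s)=r_h^\pi(s)+\sigma_{x_h(s)}\big(P_{x_h(s)},V^\pi_{h+1}\big),\qquad V^\pi_{H+1}=0. \tag{1}$$

A deterministic optimal policy $\pi^*$ exists. We write $V_1^\pi(\rho)=\rho\cdot V_1^\pi$.

### 2.3 Matrix Norms

For a matrix $E$ with $S$ columns, let $\|E\|_{\infty\to2}=\max_{\theta\in\{\pm1\}^S}\|E\theta\|_2$. The factorization norm $\gamma_2(U)$ is the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over Hilbert space vectors with $U_{ij}=\langle a_i,b_j\rangle$. It is a norm, and it is submultiplicative under entrywise products.

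## 3 Formulation: Uncertainty Models and Benchmarks

### 3.1 Uncertainty Models

**Assumption 1.** *For every $x$, the graph $\mathcal K_x=\{(p,q):q\in\mathcal P_x(p)\}$ is closed and convex. There is a known $L\ge1$ such that, with $B=LH$,*

$$|\sigma_x(p,V)-\sigma_x(p',V)|\le B\,\mathrm{TV}(p,p')\quad\text{for all }p,p'\in\Delta,\ V\in[0,H]^S,$$

*where $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$.*

This assumption is in force throughout. A norm is *absolute* if $\|z\|\le\|z'\|$ whenever $|z|\le|z'|$ coordinatewise.

**Lemma 1.** *Assumption 1 holds with $L=1$, for arbitrary radii $R_x\ge0$, in the following cases:*

1. *$\mathcal P_x(p)=\{q\in\Delta:\|q-p\|\le R_x\}$ for an absolute norm, such as $l_\alpha$ with $1\le\alpha\le\infty$.*
2. *$\mathcal P_x(p)$ is the set of distributions reachable from $p$ at optimal transport cost at most $R_x$, for a finite cost $c\ge0$ with $c(s,s)=0$.*

Our algorithm accesses the model through an *oracle* that returns a point of $\mathcal K_x$ maximizing a given linear function up to a given tolerance. For $l_\alpha$ balls this is a convex program in $2S$ variables. For transport balls it is a linear program.

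### 3.2 Dataset and Pooled Benchmarks

The dataset consists of $N$ independent episodes, with $N$ even, generated from $\rho$ by a behavior policy under $P$. Let $\mu_h(s,a)$ be its occupancy distribution at step $h$.

Fix a deterministic policy $\pi$. A *grouping* $\mathcal G$ consists of a partition $\mathcal G_h$ of $\mathcal S$ for each $h<H$. It has *$k$ groups* if every partition has at most $k$ parts. Given a state distribution $d$, the pooled adversary first redistributes the nominal transitions within each group, keeping their aggregate fixed. It then perturbs each row. The possible next-state distributions form the set

$$\mathcal N_h(d)=\Big\{\sum_sd(s)q_s:\ (p_s,q_s)\in\mathcal K_{x_h(s)},\ \ \sum_{s\in G}d(s)\big(p_s-P_{x_h(s)}\big)=0\ \ \forall G\in\mathcal G_h\Big\}.$$

A *flow* is a sequence with $d_1=\rho$ and $d_{h+1}\in\mathcal N_h(d_h)$. Define the pooled value and the pooled concentrability by

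$$J_{\mathcal G}(\pi)=\min_{\text{flows}}\sum_{h=1}^Hd_h\cdot r_h^\pi,\qquad C(\pi,\mathcal G)=\sup_{\text{flows}}\ \max_{h<H,\,s}\frac{d_h(s)}{\mu_h(s,\pi_h(s))}, \tag{2}$$

with $0/0=0$. Note that $C(\pi,\mathcal G)\ge1$.

**Remark 1.** Refining $\mathcal G$ can only increase $J_{\mathcal G}$ and decrease $C$. For singleton groups, $J_{\mathcal G}(\pi)=V_1^\pi(\rho)$. In that case $C^*:=C(\pi^*,\mathcal G)$ is the robust single-policy concentrability of Zhang et al. (2025), restricted to $h<H$. Bounded concentrability for a coarser grouping is a stronger requirement.

## 4 Shared-Penalty Principle

In this section, we determine the best guarantee that shared penalties can give. We allow the target to evaluate any vector $u$ at the next state, in place of $V$.

**Definition 1.** *The mismatch penalty of a surrogate $u\in\mathbb R^S$ for $V\in\mathbb R^S$ is*

$$\kappa_x(u,V)=\max_{(p,q)\in\mathcal K_x}(p\cdot u-q\cdot V).$$

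This is the smallest number for which

$$\mathbb E_{s'\sim p}\big[u(s')-\kappa_x(u,V)\big]\le\sigma_x(p,V)\quad\text{for every }p\in\Delta. \tag{3}$$

Every surrogate therefore gives a valid lower bound. The unknown kernel affects only how tight that bound is.

**Theorem 2.** *For every deterministic $\pi$ and grouping $\mathcal G$, $J_{\mathcal G}(\pi)$ is the supremum of $\rho\cdot W_1$ over vectors $W_h$ and surrogates $(u_{h,G})_{G\in\mathcal G_h}$ such that $W_H\le r_H^\pi$ and*

$$W_h(s)\le r_h^\pi(s)+P_{x_h(s)}\cdot u_{h,G}-\kappa_{x_h(s)}(u_{h,G},W_{h+1})\qquad(h<H,\ s\in G\in\mathcal G_h). \tag{4}$$

The relaxed $l_\alpha$ recursion of Zhang et al. (2025) satisfies (4) with one group and $u_h=W_{h+1}$. Its value is thus at most the one-group pooled value. Two obstacles arise when we ask for the best surrogate. The first is computational.

**Proposition 3.** *There is a constant $\epsilon_0>0$ such that finding a deterministic policy that maximizes $J_{\mathcal G}$ within $\epsilon_0$ is NP-hard. This holds with a known kernel, one group, $H=A=2$ and $l_\infty$ balls.*

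The second is statistical. Call an algorithm *local* if its first-step decision at a state uses no data other than the first-step transitions from that state. When $H=2$, this includes plug-in planning and every rule that scores each pair from its own samples.

**Proposition 4.** *For each $\alpha\in(1,\infty]$ there is $c_\alpha>0$ with the following property. For every $S$ divisible by four, there is a family of $l_\alpha$ problems with $H=A=2$ such that:*

1. *With one group, $J_{\mathcal G}(\pi^*)=V_1^{\pi^*}(\rho)$ and $C(\pi^*,\mathcal G)=2$.*
2. *Every local algorithm using $N\le S^{3/2}/2$ episodes has expected suboptimality at least $3c_\alpha/8$ on some member.*

In this family, both actions have the same nominal value and the same radius. The $l_\alpha$ penalty of Zhang et al. (2025) therefore scores them equally even when the kernel is known. The proofs for this section are in Appendix A.

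## 5 Double Pessimism with Learned Penalties

In this section, we overcome both obstacles. Before reading a transition, our algorithm chooses a surrogate using earlier transitions from many pairs. Computing its penalty also produces a *synthetic* distribution $p$ at which (3) is nearly tight. The algorithm draws a next state from $p$ and records how it differs from the real one. Later surrogates are chosen to keep the matrix of these differences small.

Let $\iota=\log(15SAHN/\delta)$, and let $e_i$ denote a standard basis vector.

---

**Algorithm 1** Learned-penalty backup

**Input:** $V\in[0,H]^S$ and a set $X$ of pairs at one step, each with $n$ transitions.

**Initialize:** Set $\eta=\sqrt{\iota/n}$, $\tau=B/N$ and $w_x=1$ for $x\in X$. Create $D=S+2|X|$ *slots*, and give each state $s$ its own slot $j(s)$. Let $Z$ be the zero square matrix indexed by the disjoint union of $X$ and the slots.

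**For** each transition $(x,s')$, in an order fixed in advance:

1. Compute a surrogate $g$ with $\|g-g^\circ\|_\infty\le\tau$, where $g^\circ(s)=4B\,(\exp Z)_{x,j(s)}/w_x$.
2. Obtain $(p,q)\in\mathcal K_x$ maximizing $p\cdot g-q\cdot V$ up to $\tau$. Set $\kappa=p\cdot g-q\cdot V+\tau$.
3. Form the target $Y=\max\{g(s')-\kappa,\,-B\}$.
4. Draw $\tilde s\sim p$. With $v=e_{j(s')}-e_{j(\tilde s)}$ and $F=e_xv^\top+ve_x^\top$, update
$$Z\leftarrow Z+\eta F-\eta^2F^2,\qquad w_x\leftarrow w_x\Big(1+\eta\,\frac{q\cdot V-Y}{2B}\Big).$$
5. Mark $j(s')$ and $j(\tilde s)$ as used in this round. If a slot has now been used in $n$ rounds, assign its state a fresh slot.

**Output:** $\hat\sigma_x=(\text{average of the }n\text{ targets of }x)-2B\sqrt{\iota/n}$, for $x\in X$.

---

The term $\kappa$ accounts for model mismatch, and the final subtraction accounts for limited data. The slots keep frequently visited states from dominating the matrix.

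**Lemma 5.** *Suppose that $V$ is fixed, the next states are independent draws from the rows $P_x$, $n\ge8\iota$ and $n|X|\le N/2$. With probability at least $1-12SAe^{-\iota}$, both of the following hold.*

1. *$\hat\sigma_x\le\sigma_x(P_x,V)$ for every $x\in X$.*
2. *For every matrix $U\in\mathbb R^{X\times\mathcal S}$ with rows $U_x$,*

$$\Big(\sum_{x\in X}\big[P_x\cdot U_x-\kappa_x(U_x,V)-\hat\sigma_x\big]_+^2\Big)^{1/2}\le12\big(\gamma_2(U)+B\big)\sqrt{\frac{\iota(S+2|X|)}{n}}. \tag{5}$$

When $|X|\ge S$ and $\gamma_2(U)=\mathcal O(B)$, the typical shortfall in (5) is $\tilde{\mathcal O}(B/\sqrt n)$. This is the rate we would obtain if the surrogates were given in advance.

---

**Algorithm 2** Double pessimism with learned penalties

1. Split the episodes into two equal halves. Let $N'_x$ count the visits to $x$ in the first half. If $N'_x\ge64\iota$, let $n_x$ be the largest power of two not exceeding $N'_x/4$. Otherwise let $n_x=0$.
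2. Keep the first $n_x$ transitions of each $x$ from the second half. If some pair has too few, return any policy and $\hat V=0$.
3. Set $\hat Q_H=r_H$. Throughout, $\hat V_h(s)=\max_a\hat Q_h(s,a)$.
4. **For** $h=H-1,\dots,1$:
   - For each $n>0$ that occurs, run Algorithm 1 on $\hat V_{h+1}$ and the pairs at step $h$ with $n_x=n$.
   - Set $\hat\sigma_x=0$ for pairs with $n_x=0$.
   - Set $\hat Q_h(s,a)=r_h(s,a)+\min\{[\hat\sigma_{(h,s,a)}]_+,\,H-h\}$.

**Output:** $\hat V$ and a policy $\hat\pi$ greedy for $\hat Q$.

---

Call $(\pi,\mathcal G)$ *$\Gamma$-certifiable* if for all $h<H$, $d\in\Delta$ and $V\in[0,H]^S$ there is $U\in\mathbb R^{S\times S}$ with $\gamma_2(U)\le\Gamma$ and

$$\sum_sd(s)\big[P_{x_h(s)}\cdot U_s-\kappa_{x_h(s)}(U_s,V)\big]\ \ge\ \min_{d'\in\mathcal N_h(d)}d'\cdot V. \tag{6}$$

**Theorem 6.** *Let Assumption 1 hold and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 satisfies $\hat V_h\le V_h^{\hat\pi}$ for all $h$, and*

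$$V_1^{\hat\pi}(\rho)\ \ge\ \rho\cdot\hat V_1\ \ge\ J_{\mathcal G}(\pi)-304\,H(\Gamma+LH)\,\iota\sqrt{\frac{SC\min\{C,A\}}{N}} \tag{7}$$

*simultaneously for all $\Gamma$ and all $\Gamma$-certifiable $(\pi,\mathcal G)$ with $C=C(\pi,\mathcal G)<\infty$. Moreover, every $(\pi,\mathcal G)$ with $k$ groups is $LH\sqrt k$-certifiable.*

Thus the learned policy matches any $k$-group benchmark up to $\epsilon$ once

$$N\ \ge\ \tilde{\mathcal O}\left(\frac{L^2H^4\,k\,S\,C\min\{C,A\}}{\epsilon^2}\right). \tag{8}$$

No structure is assumed of $P$, and rows in the same group may be entirely different. There is no conflict with Proposition 3. The guarantee concerns the *true* robust value of $\hat\pi$, which may exceed its pooled value.

**Remark 2.** The matrix $Z$ has $\mathcal O(N)$ nonzero entries and norm at most $N$, and $w_x\ge2^{-N}$. Step 1 of Algorithm 1 therefore needs $\mathcal O(N)$ terms of the exponential series, each costing one sparse matrix-vector product. Algorithm 2 makes at most $HN$ oracle calls and $\mathcal O(HN^2(N+S)+HSA)$ arithmetic operations. Apart from its input, output and oracle, it stores $\mathcal O(N+SA)$ numbers when the steps are processed one at a time.

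## 6 Exact Robust Optimality and a Lower Bound

In this section, we take singleton groups, so that the benchmark is the optimal robust value. The best surrogates can still have small $\gamma_2$ norm, and the algorithm benefits without being told.

**Corollary 7.** *Let Assumption 1 hold and $C^*<\infty$. With probability at least $1-\delta$, we have $V_1^{\pi^*}(\rho)-V_1^{\hat\pi}(\rho)\le\epsilon$ once (8) holds with $C=C^*$ and any applicable value of $k$ below. All conditions concern only the pairs chosen by $\pi^*$ at steps $h<H$.*

- *(a) In general, $k=S$.*
- *(b) If $(P_x,\mathcal P_x)$ takes at most $k_0$ distinct values at each step, $k=k_0$.*
- *(c) For optimal transport balls with a common cost and arbitrary radii, $k=(1+\lceil\log_2S\rceil)^2$.*
- *(d) For $l_\alpha$ balls with each $R_x$ at most the smallest nonzero entry of $P_x$, $k=\max_h\gamma_2(I_h)^2$, where $I_h(s,s')=\mathbf 1\{P_{x_h(s)}(s')>0\}$.*

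In (d), full supports give $k=1$, and then the penalty of Zhang et al. (2025) is exact. More generally, $k$ is at most the number of distinct supports. It is $\mathcal O(\log^2S)$ if the supports are intervals in some unknown ordering of the states. In these cases the kernel may still have order $S^2$ free parameters.

The dependence on $k$ in (8) cannot be improved in general.

**Theorem 8.** *There are absolute constants $c,S_0>0$ such that the following holds for all $S\ge S_0$, $1\le k\le S$, $C\ge2$ and $0<\epsilon\le1/96$. There is an absolute-norm uncertainty model and a family of problems with $H=A=2$ such that:*

1. *Each member has a grouping with $k$ groups, $J_{\mathcal G}(\pi^*)=V_1^{\pi^*}(\rho)$ and $C(\pi^*,\mathcal G)\le C$.*
2. *Every algorithm using $N\le ckSC/\epsilon^2$ episodes has suboptimality above $\epsilon$ with probability at least $1/5$ on some member.*

## 7 Related Work

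### 7.1 Comparison with Prior Work

| Reference | Uncertainty sets | Benchmark | Sample complexity |
|---|---|---|---|
| This work | Assumption 1 | Best $k$-group penalties; exact in Corollary 7 | $kSC\min\{C,A\}/\epsilon^2$ |
| Zhang et al. (2025) | $l_\alpha$ | Relaxed set | $SC^*/\epsilon^2$ |
| Blanchet et al. (2023) | Total variation, KL | Exact | $S^2C^*/\epsilon^2$ |
| Shi & Chi (2022) | KL | Exact | $SC^*/(P_{\min}\epsilon^2)$ |

*Table 1: Tabular offline robust RL. Horizon, radius, Lipschitz and logarithmic factors are omitted. The earlier rates are as tabulated by Zhang et al. (2025).*

The closest work is Zhang et al. (2025), from which we take the principle of combining a one-sample lower bound with a data penalty. Our benchmark dominates their relaxed one, and our guarantee needs no penalty design. Their algorithm uses less memory, and their stated rate has a better dependence on coverage. For total variation sets, Jiao & Li (2026) analyze a Q-learning method with $\mathcal O(SA)$ memory, and Shi et al. (2023) obtain minimax rates with a generative model. Corollary 7(c) is not meant to improve on such specialized rates.

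Clavier et al. (2024a) derive a dual form of the $l_\alpha$ backup over the simplex, with one dual vector per pair. They and Clavier et al. (2024b) state plug-in bounds linear in $S$ for discounted problems with a generative model. Proposition 4 shows that, in our setting, no such plug-in bound holds uniformly over radii when $\alpha>1$. Our algorithm avoids that lower bound by sharing information among states.

### 7.2 Other Related Works

**Robustness and regularization.** The link between norm uncertainty and value penalties is developed by Derman et al. (2021) and Kumar et al. (2023). Adversaries coupled across states appear, in a different form, in Mannor et al. (2016).

**Forecasting and matrix prediction.** Our analysis combines several known ideas. Choosing forecasts so that a potential cannot grow comes from approachability and defensive forecasting (Blackwell, 1956; Vovk et al., 2005). Forecasts that pass suitable tests are known to yield good decisions, including on subgroups (Gopalan et al., 2023; Noarov et al., 2023). Hazan et al. (2012) use matrix methods to compete with NP-hard benchmarks, and our trace potential follows Foster et al. (2018). The count trimming in Algorithm 2 follows Li et al. (2024). What we add is a way to obtain robust backups that are valid at every pair and also competitive with every surrogate matrix of small $\gamma_2$ norm.

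## 8 Conclusion

For convex, Lipschitz uncertainty models, we identified the best guarantee available from shared mismatch penalties and gave an oracle-efficient algorithm that attains it. Under pooled concentrability, $k$ penalties cost about $kS$ episodes. This interpolates between a single penalty at linear cost and the exact robust optimum at quadratic cost. It remains open whether the factor $\min\{C,A\}$ can be removed in polynomial time, and whether memory can be made independent of the accuracy.

## A Further Discussion of the Penalties

We use the minimax theorem in the following form (Sion, 1958). For a continuous convex-concave function on a product of convex sets, the minimum and supremum may be exchanged if the minimizing set is compact.

### A.1 Proof of Lemma 1

Both graphs are closed and convex. In the second case, the graph is a projection of a polytope of couplings.

For an absolute norm, let $q$ attain $\sigma_x(p,V)$. Write $q=p-a+b$ with $a=[p-q]_+$ and $b=[q-p]_+$. Set $a'=\min\{a,p'\}$ and $b'=b\|a'\|_1/\|a\|_1$, with $b'=0$ if $a=0$. Then $q'=p'-a'+b'$ is a distribution. Since $a$ and $b$ have disjoint supports, $|q'-p'|\le|q-p|$, so $q'\in\mathcal P_x(p')$.

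Because $a\le p$, we have $a-a'\le[p-p']_+$. Hence $q'-q\le[p'-p]_+$, and $q'\cdot V\le q\cdot V+H\,\mathrm{TV}(p,p')$. Exchanging $p$ and $p'$ gives the Lipschitz bound.

For transport balls, linear programming duality gives

$$\sigma_x(p,V)=\max_{\lambda\ge0}\,(p\cdot V^\lambda-\lambda R_x),\qquad V^\lambda(s')=\min_y\{V(y)+\lambda c(s',y)\}. \tag{9}$$

Since $V^\lambda\in[0,H]^S$, the Lipschitz bound follows. ∎

### A.2 Proof of Theorem 2

Use the variables $d_h\in\Delta$ and, for $h<H$, $(a_{h,s},b_{h,s})\in d_h(s)\mathcal K_{x_h(s)}$. They range over a compact convex set. They describe a flow exactly when

$$d_1=\rho,\qquad d_{h+1}=\sum_sb_{h,s},\qquad\sum_{s\in G}\big(d_h(s)P_{x_h(s)}-a_{h,s}\big)=0.$$

Let $G(s)$ be the group of $s$. The Lagrangian of (2) is

$$\sum_hd_h\cdot r_h^\pi+W_1\cdot(\rho-d_1)+\sum_{h<H}\Big[W_{h+1}\cdot\Big(\sum_sb_{h,s}-d_{h+1}\Big)+\sum_su_{h,G(s)}\cdot\big(d_h(s)P_{x_h(s)}-a_{h,s}\big)\Big].$$

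Minimize first over $(a,b)$ and then over $d$. The result is $\rho\cdot W_1+\sum_hm_h$, where $m_h$ is the smallest slack over $s$ in (4), and $m_H=\min_s(r_H^\pi-W_H)(s)$. By the minimax theorem, $J_{\mathcal G}(\pi)$ is the supremum of this expression over all $(W,u)$.

A feasible $(W,u)$ has all $m_h\ge0$, so $\rho\cdot W_1\le J_{\mathcal G}(\pi)$. Conversely, given any $(W,u)$, add the constant $\sum_{i\ge h}m_i$ to $W_h$. Since $\kappa_x(u,V+c\mathbf 1)=\kappa_x(u,V)-c$, every smallest slack becomes zero. The new vectors are feasible and have objective $\rho\cdot W_1+\sum_hm_h$. ∎

### A.3 Proof of Proposition 3

Take a cubic graph with $m$ edges. The states are its edges and vertices, and $\rho$ is uniform on the edges. At step 1, the two actions at an edge lead deterministically to its endpoints. The only reward is 1 at a vertex at step 2. The $l_\infty$ radius is $1/m$.

All pairs have the same convex graph $\mathcal K$. With one group, $\mathcal N_1(\rho)$ is therefore the ball around the aggregate next-state distribution. The vertices reached by $\pi$ form a vertex cover $T_\pi$, and each has mass at least $1/m$. The adversary's best move is to transfer mass $1/m$ from each of them to a distinct edge state. Hence

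$$J_{\mathcal G}(\pi)=1-|T_\pi|/m.$$

Every cover contains some $T_\pi$, and every cover has size at least $m/3$. An $\epsilon_0$-maximizer thus gives a $(1+3\epsilon_0)$-approximate minimum vertex cover. On cubic graphs, this is NP-hard for some constant $\epsilon_0>0$ (Alimonti & Kann, 2000). ∎

### A.4 Proof of Proposition 4

Let $S=2m$, with $m$ good states and $m$ bad states. The only reward is 1 at a good state at step 2. The initial distribution and the behavior policy are uniform. The radius is $R=(2m)^{1/\alpha}/m$.

Choose a uniformly random set $T$ of $m/2$ good states. At each state, an independently and uniformly chosen action leads to the uniform distribution on $T$. The other action leads to the uniform distribution on all good states.

The second action has robust value 0, because the uniform distribution on the bad states is at distance exactly $R$. For the first action, placing mass $t$ on the bad states requires removing at least $t$ from $T$. For finite $\alpha$, Hölder's inequality gives

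$$t^\alpha\big((m/2)^{1-\alpha}+m^{1-\alpha}\big)\le R^\alpha=2m^{1-\alpha}.$$

Its robust value is therefore at least $c_\alpha=1-(2/(1+2^{\alpha-1}))^{1/\alpha}>0$. For $\alpha=\infty$ we have $t\le Rm/2$, so $c_\infty=1/2$. All optimal rows coincide, so convexity of the graph shows that pooling does not help the adversary. This proves the first claim.

Fix a state and condition on its action counts $n_1,n_2$. Average over $T$. Given that they are distinct, $n$ draws from either action form a uniformly random tuple of distinct good states. The two laws thus differ in total variation by at most the larger collision probability, which is at most $n(n-1)/m$.

The two assignments of actions consequently differ by at most $\sum_an_a(n_a-1)/m$. This has expectation at most $N^2/S^3\le1/4$. A local algorithm therefore errs at each state with probability at least $3/8$. Averaging over states and instances proves the second claim. ∎

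## B Analysis of the Algorithm

### B.1 Standard Tools

**Golden–Thompson inequality.** For symmetric matrices, $\operatorname{tr}\exp(Z+Z')\le\operatorname{tr}(\exp Z\exp Z')$.

**Azuma–Hoeffding inequality.** If martingale differences lie in predictable intervals of fixed lengths $c_t$, their sum exceeds $a>0$ with probability at most $\exp(-2a^2/\sum_tc_t^2)$.

**Little Grothendieck inequality** (see Nesterov, 1998). For positive semidefinite $M$ and vectors $\|b_s\|\le1$,
$$\sum_{s,s'}M_{ss'}\langle b_s,b_{s'}\rangle\le\frac\pi2\max_{\theta\in\{\pm1\}^S}\theta^\top M\theta,$$
where $\pi$ is the numerical constant.

Write $U_{xs}=\langle a_x,b_s\rangle$ with $\|a_x\|\le\gamma_2(U)$ and $\|b_s\|\le1$. Then $|E_x\cdot U_x|\le\gamma_2(U)\|\sum_sE_{xs}b_s\|$. Applying the inequality to $M=E^\top E$ gives

$$\Big(\sum_x(E_x\cdot U_x)^2\Big)^{1/2}\le\frac43\,\gamma_2(U)\,\|E\|_{\infty\to2}. \tag{10}$$

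We also use $e^{z-z^2}\le1+z$ for $|z|\le1/2$.

### B.2 Lemmas for Theorem 6

The first lemma shows that clipping a target preserves its validity.

**Lemma 9.** *Let $V\in[0,H]^S$, $\kappa\ge\kappa_x(g,V)$ and $u=\max\{g-\kappa,-B\}$. Then $p\cdot u\le\sigma_x(p,V)$ for all $p\in\Delta$, and $u\in[-B,H]^S$.*

*Proof.* Let $t$ be the mass of $p$ on the clipped coordinates. If $t=1$, the inequality is immediate. Otherwise, let $p'$ be $p$ conditioned on the other coordinates, so that $\mathrm{TV}(p,p')=t$. By (3), $\sigma_x\ge0$ and Assumption 1,

$$p\cdot u\le(1-t)\sigma_x(p',V)-tB\le\sigma_x(p',V)-tB\le\sigma_x(p,V).$$

Taking $p$ to be a point mass gives $u\le H$. ∎

The next lemma proves the last assertion of Theorem 6.

**Lemma 10.** *Inequality (6) can be satisfied by a matrix with entries in $[0,B]$ whose rows are equal within each group. With $k$ groups, this matrix has $\gamma_2(U)\le B\sqrt k$.*

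*Proof.* Abbreviate $x_h(s)$ by $s$. For $p_s\in\Delta$ and $u_G\in[0,B]^S$, define

$$f(p,u)=\sum_sd(s)\big[\sigma_s(p_s,V)+(P_s-p_s)\cdot u_{G(s)}\big].$$

This function is continuous and linear in $u$. It is convex in $p$ because the graphs are convex. The quantity $\min_pf(p,u)$ is the left side of (6). By the minimax theorem, it suffices to bound $\max_uf(p,u)$ from below for each $p$.

Let $a_G=\sum_{s\in G}d(s)p_s$, $a_G^*=\sum_{s\in G}d(s)P_s$ and $t_G=\|[a_G^*-a_G]_+\|_1$. Then

$$\max_uf(p,u)=\sum_sd(s)\sigma_s(p_s,V)+B\sum_Gt_G.$$

For each group, define a Markov kernel as follows. A state $y$ with $a_G(y)>a_G^*(y)$ jumps with probability $1-a_G^*(y)/a_G(y)$ to the distribution $[a_G^*-a_G]_+/t_G$. All remaining mass stays in place. This kernel sends $a_G$ to $a_G^*$ and moves total mass $t_G$.

Apply it to each $p_s$ with $s\in G$, obtaining $p'_s$. These rows satisfy the pooling constraint, and $\sum_{s\in G}d(s)\mathrm{TV}(p_s,p'_s)\le t_G$. Assumption 1 now gives

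$$\max_uf(p,u)\ge\sum_sd(s)\sigma_s(p_s',V)\ge\min_{d'\in\mathcal N_h(d)}d'\cdot V.$$

Finally, $U_{ss'}=\langle e_{G(s)},(u_G(s'))_G\rangle$, which gives the norm bound. ∎

**Proof of Lemma 5.** We index the quantities of round $t$ by $t$. Note that $\eta\le1/\sqrt8$. Each round uses at most two slots, so at most $2|X|$ slots are retired. Thus $D$ slots suffice.

*Step 1: validity.* The values $g_t$ and $\kappa_t$ are determined before $s'_t$ is read, and $\kappa_t\ge\kappa_{x_t}(g_t,V)$. By Lemma 9, $Y_t\in[-B,H]$ and its conditional mean is at most $\sigma_{x_t}(P_{x_t},V)$. The Azuma–Hoeffding inequality proves the first claim, with failure probability at most $|X|e^{-\iota}$.

*Step 2: the potential.* Let
$$\Phi=\operatorname{tr}\exp Z+\sum_{x\in X}w_x,\qquad \xi_t=\frac{q_t\cdot V-Y_t}{2B}.$$
Since $|\xi_t|\le1$, all weights stay positive. Initially $\Phi=S+4|X|\le5SA$.

We have $\|\eta F_t\|\le\eta\sqrt2\le1/2$, so $\exp(\eta F_t-\eta^2F_t^2)\preceq I+\eta F_t$. By the Golden–Thompson inequality, the trace increases by at most

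$$\eta\operatorname{tr}\big((\exp Z)F_t\big)=\frac{\eta w_{x_t}}{2B}\big(g_t^\circ(s'_t)-g^\circ_t(\tilde s_t)\big),$$

where $Z$ and $w$ are taken before the update. Therefore

$$\Phi_t-\Phi_{t-1}\le\frac{\eta w_{x_t}}{2B}\big[g_t^\circ(s'_t)-g_t^\circ(\tilde s_t)+q_t\cdot V-Y_t\big].$$

By construction, $Y_t\ge g_t(s_t')-p_t\cdot g_t+q_t\cdot V-\tau$. The bracket is thus at most $2\tau+p_t\cdot g_t-g_t^\circ(\tilde s_t)$. Since $\tilde s_t\sim p_t$, its conditional mean is at most $3\tau$. Using $w_{x_t}\le\Phi_{t-1}$ and $\tau=B/N$, we obtain

$$\mathbb E[\Phi_t\mid\text{past}]\le(1+1/N)\Phi_{t-1}.$$

There are at most $N/2$ rounds, so the final potential has mean at most $10SA$. By Markov's inequality, it is at most $e^\iota$ except with probability $10SAe^{-\iota}$. We work on this event.

*Step 3: the targets realize the synthetic backups.* For each $x$,
$$\iota\ge\log w_x\ge\eta\sum_{t:x_t=x}\xi_t-\eta^2n.$$
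Hence $\sum_{t:x_t=x}\xi_t\le2\sqrt{\iota n}$. Let $\bar p_x$ be the average of $p_t$ over the rounds of $x$. Definition 1 gives $q_t\cdot V\ge p_t\cdot U_x-\kappa_x(U_x,V)$ for every vector $U_x$. Consequently,

$$\hat\sigma_x\ \ge\ \frac1n\sum_{t:x_t=x}q_t\cdot V-6B\sqrt{\frac\iota n}\ \ge\ \bar p_x\cdot U_x-\kappa_x(U_x,V)-6B\sqrt{\frac\iota n}. \tag{11}$$

*Step 4: the synthetic counts resemble the real counts.* We have $F_t^2=\|v_t\|_2^2e_{x_t}e_{x_t}^\top+v_tv_t^\top$. For distinct slots $i,j$,
$$(e_i-e_j)(e_i-e_j)^\top\preceq2(e_ie_i^\top+e_je_j^\top).$$
Each pair and each slot is used in at most $n$ rounds, so $\sum_tF_t^2\preceq2nI$. Since $\lambda_{\max}(Z)\le\iota$, it follows that

$$\lambda_{\max}\Big(\sum_tF_t\Big)\le\frac{\iota+2\eta^2n}{\eta}=3\sqrt{\iota n}.$$

The left side is the operator norm of the pair-by-slot matrix $\sum_te_{x_t}v_t^\top$. Merging the slots of each state gives
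$$M=\sum_te_{x_t}(e_{s'_t}-e_{\tilde s_t})^\top\in\mathbb R^{X\times\mathcal S}.$$
A sign vector on states lifts to a vector on slots of norm at most $\sqrt D$. Thus $\|M\|_{\infty\to2}\le3\sqrt{\iota nD}$.

*Step 5: from counts to distributions.* Let $E=n(P-\bar p)-M$, with rows indexed by $X$. For a fixed unit vector $z$ and sign vector $\theta$, the quantity $z^\top E\theta$ is a sum of martingale differences. They lie in intervals of lengths $4|z_{x_t}|$, whose squares sum to $16n$. Therefore

$$\mathbb P\Big(z^\top E\theta>\sqrt{8n(D+\iota)}\Big)\le e^{-D-\iota}.$$

Take a union bound over all $\theta$ and a $1/2$-net of the unit sphere with at most $5^{|X|}$ points. Since $2^S5^{|X|}\le e^D$ and $D+\iota\le D\iota$, except with probability $e^{-\iota}$,
$$\|E\|_{\infty\to2}\le2\sqrt{8n(D+\iota)}\le6\sqrt{\iota nD}.$$
Together with Step 4, this gives

$$\|P-\bar p\|_{\infty\to2}\le9\sqrt{\iota D/n}. \tag{12}$$

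*Step 6: conclusion.* By (11), the positive part in (5) is at most $|(P_x-\bar p_x)\cdot U_x|+6B\sqrt{\iota/n}$. Inequalities (10) and (12) give (5). None of the events depends on $U$, and their failure probabilities sum to at most $12SAe^{-\iota}$. ∎

### B.3 Proof of Theorem 6

*Step 1: counts and independence.* For $x=(h,s,a)$, let $\mu(x)=\mu_h(s,a)$ and $m_x=N\mu(x)/2$. The counts $N'_x,N''_x$ in the two halves are binomial with mean $m_x$. Chernoff bounds give the following, except with probability $3e^{-\iota}$ per pair:

- If $m_x\ge8\iota$, then $m_x/2\le N_x'\le2m_x$ and $N_x''\ge m_x/2$.
- If $m_x<8\iota$, then $N'_x<64\iota$.

On this event, every pair has at least $n_x$ transitions in the second half, and

$$\mu(x)\ge256\iota/N\quad\Longrightarrow\quad n_x\ge N\mu(x)/32. \tag{13}$$

By construction, positive values of $n_x$ are at least $8\iota$, and the values at one step sum to at most $N/8$.

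We may generate the second half by drawing an independent infinite i.i.d. list from each $P_x$, and using its next entry at each visit to $x$. This does not change the law of the data. Consider the idealized algorithm that reads the first $n_x$ entries of each list. It agrees with Algorithm 2 on the count event.

For the idealized algorithm, condition on the first half and on the lists and random choices at steps after $h$. Then $\hat V_{h+1}$ is fixed, and the lists at step $h$ are still independent samples. Lemma 5 therefore applies to each of the at most $HN$ calls. All events hold together with probability at least $1-15SAHNe^{-\iota}=1-\delta$.

*Step 2: pessimism.* By Lemma 5 and $\sigma_x\ge0$, for $h<H$ and $x=(h,s,a)$,
$$\hat Q_h(s,a)\le r_h(s,a)+\sigma_x(P_x,\hat V_{h+1}).$$
Since $\sigma_x$ is monotone in $V$, backward induction with (1) gives $\hat V_h\le V_h^{\hat\pi}$.

*Step 3: the error at one step.* Fix a $\Gamma$-certifiable $(\pi,\mathcal G)$, a step $h<H$, and a distribution $d$ occurring at step $h$ of a flow. View $d$ as a distribution on the $S$ pairs $x_h(s)$, so that $d(x)\le C\mu(x)$. Take $U$ from (6) with $V=\hat V_{h+1}$, and give all other pairs zero rows. Both $d$ and $U$ may depend on the data, which the uniformity of (5) permits.

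Define the shortfall
$$\beta_x=\Big[P_x\cdot U_x-\kappa_x(U_x,\hat V_{h+1})-\min\{[\hat\sigma_x]_+,H-h\}\Big]_+ .$$
By (3), $P_x\cdot U_x-\kappa_x(U_x,\hat V_{h+1})\le H-h$. Thus $\beta_x\le H$, and $\beta_x$ is at most the positive part in (5).

The pairs with $\mu(x)<256\iota/N$ contribute to $\sum_xd(x)\beta_x$ at most

$$H\min\{1,\,256SC\iota/N\}\le16H\sqrt{SC\iota/N}. \tag{14}$$

Let $X_n$ be the set of all pairs at step $h$ with $n_x=n>0$, and put $D_n=S+2|X_n|$. Let $d^n$ be the restriction of $d$ to the pairs of $X_n$ not counted in (14). It has at most $S$ nonzero entries, each at most $32Cn/N$ by (13). Hence

$$\frac{\|d^n\|_2^2}{n}\le\frac{32C}{N}\|d^n\|_1\qquad\text{and}\qquad\frac{\|d^n\|_2^2}{n}\le\frac{1024\,SC^2n}{N^2}.$$

Set $\Sigma=\sum_nD_n\|d^n\|_2^2/n$. The first inequality and $D_n\le3SA$ give $\Sigma\le96SAC/N$. Alternatively, use the first inequality for the term $S$ in $D_n$ and the second for the term $2|X_n|$. Since $\sum_nn|X_n|\le N/8$, this gives $\Sigma\le(32SC+256SC^2)/N$. Together,

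$$\Sigma\le288\,SC\min\{C,A\}/N.$$

At most $\log_2N\le2\iota$ values of $n$ occur. Apply Cauchy–Schwarz within each $X_n$, then (5), then Cauchy–Schwarz over $n$. The remaining pairs contribute at most $12(\Gamma+B)\sqrt{2\iota^2\Sigma}$. Adding (14) yields

$$\sum_xd(x)\beta_x\le\mathcal E:=304(\Gamma+B)\,\iota\sqrt{SC\min\{C,A\}/N}.$$

Since $\hat V_h(s)\ge\hat Q_h(s,\pi_h(s))$, inequality (6) implies

$$d\cdot\hat V_h\ge d\cdot r_h^\pi+\min_{d'\in\mathcal N_h(d)}d'\cdot\hat V_{h+1}-\mathcal E. \tag{15}$$

*Step 4: summing over steps.* Start from $d_1=\rho$, and let $d_{h+1}$ attain the minimum in (15) for $d=d_h$. This defines a flow. Using $\hat V_H\ge r_H^\pi$, we conclude that

$$\rho\cdot\hat V_1\ge\sum_{h=1}^Hd_h\cdot r_h^\pi-H\mathcal E\ge J_{\mathcal G}(\pi)-H\mathcal E.$$

This is (7), and Lemma 10 gives the last assertion. ∎

## C Proofs for Section 6

### C.1 Proof of Corollary 7

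Use singleton groups. It suffices to find, for every $h$ and $V$, rows satisfying $P_x\cdot U_x-\kappa_x(U_x,V)\ge\sigma_x(P_x,V)$ with $\gamma_2(U)=\mathcal O(B\sqrt k)$.

*Parts (a) and (b).* Lemma 10 with $d$ a point mass gives such a row in $[0,B]^S$ for each $x$. Use the same row whenever $(P_x,\mathcal P_x)$ is the same. The factorization in Lemma 10 then gives $\gamma_2(U)\le B\sqrt k$.

*Part (c).* Put $\Lambda=1+\lceil\log_2S\rceil$. Each prefix of $\{1,\dots,S\}$ is a disjoint union of at most $\Lambda$ dyadic intervals, and each point lies in $\Lambda$ of them. Indexing coordinates by these intervals shows that the prefix matrix $\mathbf 1\{i\le j\}$ has $\gamma_2$ norm at most $\Lambda$.

Take $U_x=V^{\lambda_x}$, where $\lambda_x$ is optimal in (9) at $P_x$. Equation (9) gives $\kappa_x(U_x,V)\le\lambda_xR_x$, so this row is tight. Sort the rows by decreasing $\lambda_x$. Every column is then nonincreasing with entries in $[0,H]$. It is therefore a nonnegative combination of prefix indicators with total weight at most $H$. Thus $\gamma_2(U)\le H\Lambda$.

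*Part (d).* Let $T_x$ be the support of $P_x$, and let $\alpha'$ be the Hölder conjugate of $\alpha$. Define $U^w$ to equal $V$ on $T_x$ and $\min\{V,w\}$ elsewhere. Since $U^w\le V$, Hölder's inequality gives
$$\kappa_x(U^w,V)\le R_x\|U^w-w\mathbf 1\|_{\alpha'}.$$

By the condition on $R_x$, nonnegativity constrains a perturbation only outside $T_x$. Dualize the constraint that the perturbation sums to zero. The minimax theorem gives

$$\sigma_x(P_x,V)=P_x\cdot V+\sup_w\ \min_{\substack{\|z\|_\alpha\le R_x\\ z\ge0\text{ off }T_x}}z\cdot(V-w\mathbf 1)=\sup_w\big[P_x\cdot U^w-R_x\|U^w-w\mathbf 1\|_{\alpha'}\big].$$

The supremum is attained at some $w_x\in[0,H]$, because moving $w$ toward that interval does not increase the norm. The resulting tight rows are

$$U_x(s')=\min\{V(s'),w_x\}+\mathbf 1\{s'\in T_x\}\,[V(s')-w_x]_+.$$

In $L^2[0,H]$, we have $\min\{v,w\}=\langle\mathbf 1_{[0,v]},\mathbf 1_{[0,w]}\rangle$ and $[v-w]_+=\langle\mathbf 1_{[0,v]},\mathbf 1_{[w,H]}\rangle$. Hence
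$$\gamma_2(U)\le H+H\gamma_2(I_h)\le2H\gamma_2(I_h).$$

The bound on $\gamma_2(I_h)^2$ by the number of distinct supports follows from the factorization in Lemma 10. For interval supports, each row is a difference of two prefix indicators, so $\gamma_2(I_h)\le2\Lambda$. ∎

### C.2 Proof of Theorem 8

*Step 1: a code that is hard to detect.* Let $m=\lfloor(S-1)/2\rfloor$ and $\zeta=48\epsilon\le1/2$. There are $2m$ good states $(i,\pm)$, and the remaining states are bad. For $\theta\in\{\pm1\}^m$, set
$$p_\theta(i,\pm)=\frac{1\pm\zeta\theta_i}{2m}.$$

Draw $M=\lceil e^{m/16}\rceil$ independent uniform codewords $\theta^1,\dots,\theta^M$, and let $n_0=\lfloor m/(32\zeta^2)\rfloor$. Let $\nu_0$ be the average of $p_\theta^{\otimes n_0}$ over the cube, and $\nu_1$ its average over the code. We use a soft-covering argument (Wyner, 1975). Summing over the $(2m)^{n_0}$ outcomes $\omega$ and applying Cauchy–Schwarz,

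$$\mathbb E\|\nu_1-\nu_0\|_1\le\sum_\omega\sqrt{\frac{\mathbb E_\theta\,p_\theta^{\otimes n_0}(\omega)^2}{M}}\le\sqrt{\frac{(1+\zeta^2)^{n_0}}{M}}\le e^{-m/64}.$$

Fix a code attaining this bound. By marginalization, the bound also holds for fewer than $n_0$ samples.

Call $\theta$ *far* if $\theta\cdot\theta^j\le m/2$ for all $j$. By Hoeffding's inequality, a uniform $\theta$ fails to be far with probability at most $Me^{-m/8}\le2e^{-m/16}$.

*Step 2: the uncertainty model.* For each codeword, take the box of vectors $z$ with $|z|\le p_{\theta^j}$ on good states and $|z|\le1$ on bad states. The convex hull of these boxes is the unit ball of an absolute norm. We use this norm with radius 1.

Let $V$ be the indicator of the good states. For a codeword $\theta$, the adversary can move all mass to a bad state, so $\sigma(p_\theta,V)=0$.

For a far $\theta$, consider the set $\{(i,\theta_i):i\le m\}$. Its mass under $p_\theta$ is $(1+\zeta)/2$, and its mass under each $p_{\theta^j}$ is at most $(1+\zeta/2)/2$. The latter bounds what the adversary can remove from it. Thus $\sigma(p_\theta,V)\ge\zeta/4$.

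*Step 3: the instances.* Let $\rho$ be uniform on $k$ states, and let the reward at step 2 be $V$. Each starting state has two actions:

- The *safe* action earns $\zeta/8$ and leads to a bad state.
- The *risky* action earns 0 and has row $p_\theta$, where $\theta$ depends on the state.

The behavior policy chooses the risky action with probability $1/C$. All other features are identical across instances. Placing the starting states in different groups proves the first claim.

Independently for each starting state, draw $\theta$ uniformly from the code with probability $1/2$, and uniformly from the cube otherwise. Let $a_s$ be the probability that the output policy takes the risky action at $s$, and define

$$\ell_s=a_s\mathbf 1\{\text{drawn from the code}\}+(1-a_s)\mathbf 1\{\text{drawn from the cube and far}\}.$$

The suboptimality is at least $(\zeta/8)\bar\ell$, where $\bar\ell=k^{-1}\sum_s\ell_s\in[0,1]$.

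*Step 4: testing.* Suppose $N\le kCn_0/4$, which holds for a sufficiently small absolute constant $c$. The first-step states and actions are independent of the parameters. By Markov's inequality, a given state has at most $n_0$ risky transitions with probability at least $3/4$. Conditional on the first-step states and actions, data from other states are independent of its parameter. Step 1 therefore gives

$$\mathbb E\ell_s\ge\tfrac38\big(1-e^{-m/64}\big)-e^{-m/16}\ge\tfrac13$$

for sufficiently large $S$. Since $\bar\ell\le1$, it follows that $\mathbb P(\bar\ell>1/6)\ge1/5$. On this event the suboptimality exceeds $\zeta/48=\epsilon$. The same probability bound must then hold for some fixed instance. ∎
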